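# Distance from Free Fermions Determines the Trainable Depth of Controlled-Layer Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled-layer quantum neural networks (CL-QNNs) couple a few trainable qubits to an arbitrarily deep circuit. Their known gradient bound decays exponentially in the number $L$ of controlled layers. We analyze large $L$ for arbitrary fixed gates and without any design assumption. The outcome is governed by two numbers computed from the fixed gates: a one-copy mixing rate $\gamma$, and a defect $\Delta$ that measures the violation of fermionic anticommutation relations. If both are at least inverse polynomial, a barren plateau appears at polynomial depth for every input and observable, even when only one qubit has random angles. If $\Delta\le c_0L^{-3}$, the gradient remains inverse polynomial for some input. Hence a periodic network that mixes in polynomial time becomes barren at polynomial depth if and only if it departs from free fermions at polynomial depth. An explicit Ising chain realizes both behaviors.

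## I. Introduction

Depth gives neural networks much of their power, and it also makes their gradients vanish. Quantum neural networks (QNNs), which are circuits trained through rotation angles, face a severe form of this problem. When a randomly initialized $N$-qubit circuit forms a unitary 2-design, its derivatives are exponentially small in $N$. This is the barren plateau [2].

Zhang, Hsieh, Liu and Tao [1] observed that a circuit of fixed gates and random angles need not form a 2-design. They introduced the CL-QNN, in which $S$ qubits interact with an arbitrary deep circuit through $L$ layers of CZ gates. They proved a lower bound of order $8^{-LS}$ on its mean squared gradient. This bound is useful only for $L=O(\log N)$. It leaves open which networks remain trainable when the trainable part itself is deep.

We answer this question for $S=1$, the case used in the toy model and classification experiments of Ref. [1], provided that the averaged network forgets its input in polynomial time. The networks that stay trainable are those that are approximately free-fermionic. Our upper bound also holds for every $S$.

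### A. Related works

| Setting | Depth | Result |
|---|---|---|
| CL-QNN [1] | any | squared gradient $\Omega(8^{-LS})$ |
| Random entangling gates [3–6] | finite | gradient bounds, spectral gaps |
| 2-design on the dynamical group [7, 8] | assumed sufficient | exact variance |
| Pauli generators [9, 10] | infinite | classification of Lie algebras |
| One accessible qubit [11] | infinite | classification by Jordan algebras |
| CL-QNN, arbitrary fixed gates (this work) | polynomial | barren or approximately free-fermionic |

*Table I. Results on deep circuits. The last row assumes polynomial one-copy mixing.*

The finite-depth results of Refs. [3–6] use randomness throughout the circuit. The Lie-algebraic formulas [7, 8] allow structured circuits, but their finite-depth error depends on a second-moment spectral gap that must be supplied separately. For systems driven at one site, Refs. [13, 14] prove long-time convergence to designs in controllable or generic cases and study the rates in particular models.

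The closest structural result is due to Kato, Owari and Maruyama [11]. They showed that control through one qubit produces a Jordan algebra, so that the classification of Ref. [12] applies. Free fermions are one family in that classification. Such exact results give no depth bound, and they do not distinguish an exponentially small perturbation from a large one. Our main contribution is a robust version whose constants do not depend on the Hilbert space dimension.

The proof borrows several ideas. Lemma 5 is modeled on Jacobson's coordinatization of Jordan algebras with three idempotents [15]. Lemma 3 adapts Connes' threshold argument [16]. Lemma 4 uses the Araki–Yamagami inequality [17]. The final iteration follows the method of Nash inequalities [18].

Section II fixes notation, Section III states the theorems, and Section IV applies them. Proofs are in the appendices.

## II. Preliminary

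The loss is
$$f(\boldsymbol\theta)=\mathrm{Tr}[O\,V(\boldsymbol\theta)\rho V(\boldsymbol\theta)^\dagger],$$
where $O$ is a traceless observable and $\rho$ is the input state. Each angle enters once, through a gate $e^{-i\theta P}$ with $P$ a Pauli operator. Random angles are independent and uniform on $[0,2\pi]$. In each angle, $f$ has only the frequencies $0$ and $\pm2$. Therefore
$$\partial_\theta f=f(\theta+\tfrac\pi4)-f(\theta-\tfrac\pi4),\qquad \mathbb E\|\nabla f\|^2\ge4\,\mathrm{Var}f. \tag{1}$$

We write $(\sigma_1,\sigma_2,\sigma_3)=(X,Y,Z)$ and $\{x,y\}=xy+yx$. The normalized trace is $\tau$. For an operator $M$, we put $\|M\|_2=\tau(M^\dagger M)^{1/2}$ and $M^\circ=M-\tau(M)I$, and $\|M\|$ is the operator norm. The unnormalized Hilbert–Schmidt norm is $\|M\|_{\rm HS}$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

## III. Main results

### A. Controlled-layer QNNs

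Call the first qubit the *probe* and the rest the *bath*. Let $D$ be the bath dimension and $d=2D$. We study
$$V=u_LF_L\cdots u_1F_1,\qquad F_\ell=|0\rangle\langle0|\otimes A_\ell+|1\rangle\langle1|\otimes B_\ell. \tag{2}$$
Here $u_\ell=R_XR_YR_X$ acts on the probe with three random angles, and $A_\ell,B_\ell$ are arbitrary fixed unitaries. Every CL-QNN of Ref. [1] has this form once the angles on the other qubits are fixed. If those angles are random, our bounds apply conditionally on them.

A *window* is a run of $k$ consecutive blocks, renumbered $1,\dots,k$. Put
$$G_\ell=F_\ell\cdots F_2,\qquad w_\ell=(A_\ell\cdots A_2)^\dagger(B_\ell\cdots B_2),$$
with $G_1=I$ and $w_1=I$. The window equals $G_kg_k\cdots g_1F_1$, where $g_\ell=G_\ell^\dagger u_\ell G_\ell$ is a product of rotations generated by
$$\tilde X_\ell=X\otimes\mathrm{Re}\,w_\ell-Y\otimes\mathrm{Im}\,w_\ell,\qquad \tilde Y_\ell=X\otimes\mathrm{Im}\,w_\ell+Y\otimes\mathrm{Re}\,w_\ell. \tag{3}$$

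The $n=2k$ Hermitian contractions $\mathrm{Re}\,w_\ell$ and $\mathrm{Im}\,w_\ell$ are the *couplings* $x_1,\dots,x_n$ of the window. Define
$$\gamma=\min_{M^\circ\ne0}\frac{\frac1n\sum_j\|[x_j,M]\|_2^2}{\|M^\circ\|_2^2},\qquad \Delta=\max_{i,j}\big\|\{x_i^\circ,x_j^\circ\}^\circ\big\|_2,\qquad h=\min\{\gamma,\Delta,1/n\}. \tag{4}$$

The *mixing rate* $\gamma$ involves one copy of the system. It is inverse polynomial whenever the averaged channel of a polynomial-length window contracts traceless operators by a constant factor (Lemma 1).

The *defect* $\Delta$ vanishes exactly when all couplings lie in the real span of $I$ and Majorana operators $\chi_1,\dots,\chi_r$, meaning Hermitian operators with $\{\chi_i,\chi_j\}=2\delta_{ij}I$. To see this, orthonormalize the $x_j^\circ$. In this case we call the window *free-fermionic*.

### B. Trainability of CL-QNNs

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Divide the circuit (2) into consecutive windows with parameters $h_1,h_2,\dots$, and let $R=c\sum_ih_i^{153}$. For every input state and every traceless observable,*
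$$\mathbb E f^2\le\|O\|^2\max\Big\{\frac9d,\ 3d\,e^{-R}\Big\}. \tag{5}$$
*For every angle $\theta$, whether on the probe or inside a bath unitary, $\mathbb E(\partial_\theta f)^2$ is at most four times the right-hand side.*

For a Pauli observable and a pure input, the floor $9/d$ is within a constant factor of the Haar value $1/(d+1)$. The circuit need not approach a unitary 2-design, since its dynamical group can be orthogonal or symplectic.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $d=2^N$ and $O=Z_1$, and let $\Delta(L)$ be the defect of the whole circuit, taken as one window. If $\Delta(L)\le c_0L^{-3}$, then some pure input satisfies*
$$\tfrac14\mathbb E\|\nabla f\|^2\ge\mathbb Ef^2\gtrsim L^{-6}.$$
*If $\Delta(L)=0$, the last bound improves to $\mathbb Ef^2\ge1/[(N+1)(2N+1)]$, for any $L$.*

For periodic circuits the two theorems match up to a polynomial. Define the *fermionic lifetime*
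$$L_*=\min\{L:\Delta(L)>c_0L^{-3}\}.$$

**Corollary 1.** *Let $d=2^N$ and $O=Z_1$. Suppose that $F_{\ell+k_0}=F_\ell$ for all $\ell$, and that the first $k_0$ blocks have mixing rate $\gamma_0>0$. Then, for an absolute constant $C$,*
$$\max_\rho\mathbb Ef^2\gtrsim L^{-6}\quad\text{for }L<L_*,$$
$$\max_\rho\mathbb Ef^2\le9\cdot2^{-N}\quad\text{for }L\ge CN(L_*+k_0)^{460}\gamma_0^{-153}.$$

*Proof.* The first bound is Theorem 2. For the second, let $k$ be the least multiple of $k_0$ with $k\ge L_*$, and divide the circuit into windows of length $k$. Each full window has $\gamma\ge\gamma_0/k$ and $\Delta\ge c_0/k^3$, so $h\gtrsim\gamma_0/k^3$. The stated depth gives $R\ge2\ln d$ in Theorem 1. ∎

Thus, when $k_0$ and $1/\gamma_0$ are polynomial in $N$, a barren plateau for all inputs appears at polynomial depth if and only if $L_*$ is polynomially bounded.

A mixing hypothesis is necessary. The direct sum of two different free-fermionic baths can have $\Delta>0$, yet Theorem 2 applies to each summand.

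Theorem 1 extends beyond controlled layers. Consider any circuit of fixed gates and independent uniform Pauli rotations in which each window starts with $R_XR_YR_X$ on one qubit. Expand every generator, evolved back to the start of its window, as $I\otimes y_0+\sum_q\sigma_q\otimes y_q$. Take all the resulting $y_1,y_2,y_3$ as the couplings. The proof in Appendix B then applies unchanged.

## IV. Applications

### A. Infinite depth

At infinite depth the mixing hypothesis can be removed. Consider a periodic circuit, and split the bath into orthogonal subspaces $\mathcal B_j$ that are irreducible under all couplings. Let $p_j$ be the weight of $F_1\rho F_1^\dagger$ on $\mathbb C^2\otimes\mathcal B_j$. Call $j$ *fermionic* if the couplings restricted to $\mathcal B_j$ have zero defect.

**Corollary 2.** *For a periodic circuit on $N$ qubits with $O=Z_1$,*
$$\lim_{L\to\infty}(\mathbb Ef^2)^{1/2}\le\sum_{j\ \mathrm{fermionic}}p_j+\sum_{j\ \mathrm{not\ fermionic}}\frac{3p_j}{\sqrt{2\dim\mathcal B_j}}.$$
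*If $\Delta(L)=0$ for all $L$, then every input satisfies*
$$\lim_{L\to\infty}\mathbb Ef^2\ge\frac{(\mathrm{Tr}[Z_1\rho])^2}{(N+1)(2N+1)}. \tag{6}$$

Only small sectors and free-fermionic sectors can therefore retain a gradient. Equation (6) has the form of the bound in Ref. [1], with $8^{-L}$ replaced by an inverse polynomial in $N$. Statements of this kind can also be derived from Refs. [7, 8, 11], so we claim novelty only for the finite-depth results.

### B. Ising model

Let $N\ge3$ and place CZ gates along an open chain. With suitable single-qubit gates on the bath, the fixed gate of every block becomes, up to a phase, the kicked Ising step
$$F=e^{-i\pi Z_1/4}\prod_{j=2}^Ne^{i\pi X_j/4}e^{i\varphi_jZ_j}\prod_{j=1}^{N-1}e^{i\pi Z_jZ_{j+1}/4}. \tag{7}$$
The longitudinal fields $\varphi_j$ are arbitrary.

**Corollary 3.** *For the circuit (7):*

1. *If all $\varphi_j=0$, then $\Delta(L)=0$ for all $L$, and Eq. (6) holds.*
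2. *In general, $L_*\gtrsim(\sum_j|\varphi_j|)^{-1/4}$.*
3. *If $\sin2\varphi_2\neq0$, then $\mathbb Ef^2\le9\|O\|^22^{-N}$ for all inputs and traceless observables once $L\ge\mathrm{poly}(N,1/|\sin2\varphi_2|)$.*

A single field of inverse-polynomial strength thus turns a network that is trainable at infinite depth into one that is barren at polynomial depth.

## V. Conclusion

For periodic CL-QNNs with one probe qubit and polynomial mixing, the depth at which a barren plateau appears is determined, up to a polynomial, by the fermionic lifetime. Exactly free-fermionic networks evolve the observable in a space of dimension $O(N^2)$, which is the basis of their classical simulation [19]. Our results therefore support, for this architecture, the proposed link between trainability and simulability [20].

Three limitations remain. The exponents are large and have not been optimized. The finite-depth lower bound concerns the best input. As in Ref. [1], trainability here refers to gradients at random initialization and does not include convergence of training.

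## Appendix A: Technical Lemmas

Fix one window. For a unitary $w$ we have $\|[w^\dagger,M]\|_2=\|[w,M]\|_2$, and hence
$$\|[\mathrm{Re}\,w,M]\|_2^2+\|[\mathrm{Im}\,w,M]\|_2^2=\|[w,M]\|_2^2.$$
In particular $\gamma\le2$.

**Lemma 1.** *If the averaged channel of the window multiplies the 2-norm of every traceless operator by at most $\lambda\le1$, then $\gamma\ge(1-\lambda)^2/(2k^2)$.*

*Proof.* Averaging over $g_\ell$ is the orthogonal projection onto operators of the form $M\oplus w_\ell^\dagger Mw_\ell$. It moves $I\otimes M$ by at most $\|[w_\ell,M]\|_2$. For traceless $M$, telescoping gives $(1-\lambda)\|M\|_2\le\sum_\ell\|[w_\ell,M]\|_2$. Apply Cauchy–Schwarz. ∎

From now on assume $D\ge2$ and $\gamma>0$. With $\mathcal H=\mathbb C^d$, second moments live in
$$\mathrm{End}(\mathcal H)^{\otimes2}\cong\mathcal H\otimes\bar{\mathcal H}\otimes\mathcal H\otimes\bar{\mathcal H}.$$
Call the four factors *sites*. Each consists of a spin and a bath. For a bath operator $M$, let $M^{(a)}$ act on bath $a$ as $M$ if $a$ is odd and as $\bar M$ if $a$ is even. This map preserves products and adjoints.

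Conjugate the even spins by $Y$. Since $-Y\bar\sigma_qY=\sigma_q$, a generator $\sigma_q\otimes x$ with $x$ Hermitian acts as
$$J_q(x)=\sum_{a=1}^4(\sigma_q)_a\,x^{(a)}.$$
A vector $\xi$ is a *singlet* if $J_q(I)\xi=0$ for all $q$. For a singlet, the seminorm
$$|x|_\xi=\|J_q(x)\xi\|$$
does not depend on $q$, and $|I|_\xi=0$.

A singlet is supported on spin strings with two zeros, and complementary strings have equal amplitudes. It is therefore described by three vectors $\xi_{12|34},\xi_{13|24},\xi_{14|23}$ of the four baths, indexed by the pairs of equal spins. They satisfy
$$\sum_P\xi_P=0,\qquad\|\xi\|^2=2\sum_P\|\xi_P\|^2,$$
$$|x|_\xi^2=2\sum_{P=ab|a'b'}\big\|(x^{(a)}+x^{(b)}-x^{(a')}-x^{(b')})\xi_P\big\|^2. \tag{A1}$$

**Lemma 2.** *For a singlet $\xi$ and Hermitian $x,y,z$ of norm $O(1)$,*
$$|\{x,y\}|_\xi\lesssim|x|_\xi+|y|_\xi,\qquad|xyz+zyx|_\xi\lesssim|x|_\xi+|y|_\xi+|z|_\xi.$$

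*Proof.* We have $[J_1(x),J_2(y)]=iJ_3(\{x,y\})$ and $\|J_q(x)\|\le4\|x\|$, which give the first bound. The second follows from
$$2(xyz+zyx)=\{\{x,y\},z\}+\{x,\{y,z\}\}-\{\{x,z\},y\}.\qquad∎$$

**Lemma 3.** *For a unit singlet $\xi$ and Hermitian $x$, the spectral projections satisfy $\int_{\mathbb R}|1_{x>t}|_\xi^2\,dt\le3|x|_\xi$.*

*Proof.* Diagonalize $x$ on all four baths and consider one basis vector. Relabel the sites so that its four eigenvalues increase, with consecutive gaps $t_1,t_2,t_3$. Let $\alpha$, $\beta$, $-\alpha-\beta$ be its amplitudes in $\xi_{12|34}$, $\xi_{13|24}$, $\xi_{14|23}$.

The multipliers $\mu_P$ of the first two amplitudes in Eq. (A1) have absolute values $t_1+2t_2+t_3$ and $t_1+t_3$. Apart from the factor 2 in Eq. (A1), the basis vector contributes to the integral
$$(t_1+t_3)(|\alpha|^2+|\beta|^2+|\alpha+\beta|^2)+4t_2|\alpha|^2\le3|\mu_{12|34}||\alpha|^2+3|\mu_{13|24}||\beta|^2.$$
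Sum over the basis and apply Cauchy–Schwarz. ∎

**Lemma 4.** *(a) For every singlet $\xi$ and every $M$ with $\|M\|\le1$,*
$$\|M^{(1)}\xi\|\ge\|M\|_2\|\xi\|-O(\gamma^{-1/2})\max_j|x_j|_\xi.$$

*(b) For any two baths $a\ne b$ there is a maximally entangled unit vector $\phi_{ab}$ such that every vector $\Phi$ of the four baths satisfies*
$$\min_\psi\|\Phi-\phi_{ab}\otimes\psi\|\lesssim\gamma^{-1/2}\max_j\|(x_j^{(a)}-x_j^{(b)})\Phi\|.$$
*If $a$ and $b$ have opposite parity, we may take $\phi_{ab}=\mathrm{vec}(I)/\sqrt D$.*

*Proof.* Let $\psi$ be a bipartite vector with first marginal $\varrho$, and let $x,y$ be Hermitian. Then
$$\|[x,\sqrt\varrho]\|_{\rm HS}\le\sqrt2\,\|(x\otimes I-I\otimes y)\psi\|. \tag{A2}$$
Indeed, use Schmidt bases with coefficients $s_i$, padded with zeros. The entries $ij$ and $ji$ of the vector on the right contribute
$$|x_{ij}s_j-s_iy_{ji}|^2+|x_{ij}s_i-s_jy_{ji}|^2\ge(s_i-s_j)^2|x_{ij}|^2.$$
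Summing over $i,j$ proves Eq. (A2).

(a) The marginal of a singlet on site 1 is $(I/2)\otimes\varrho$. Apply Eq. (A2) to $J_3(x_j)$ and use the definition of $\gamma$. This shows that $\sqrt\varrho$ is within $O(\gamma^{-1/2})\max_j|x_j|_\xi$ of $\|\xi\|I/\sqrt D$ in the norm $\|\cdot\|_{\rm HS}$. Now use $\|M^{(1)}\xi\|=\|M\sqrt\varrho\|_{\rm HS}$.

(b) Let $Q=\frac1n\sum_j(x_j^{(a)}-x_j^{(b)})^2$. By the same argument and the polar decomposition, a unit vector with $Q$-expectation $\mu$ is within $O(\sqrt{\mu/\gamma})$ of a maximally entangled vector.

We claim that the second eigenvalue $\mu_2$ of $Q$ satisfies $\mu_2\gtrsim\gamma$. View the two lowest eigenvectors as matrices $M,M'$, and put $\kappa=\sqrt{\mu_2/\gamma}$. Every unit vector in their span has marginal within $O(\kappa)$ of $I/D$ in trace norm. By polarization, $MM'^\dagger$ has trace norm $O(\kappa)$. However, each matrix is within $O(\kappa)$ of a unitary divided by $\sqrt D$, so this trace norm is at least $1-O(\kappa)$. Hence $\kappa\gtrsim1$.

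Let $\phi_0$ be the lowest eigenvector, with eigenvalue $\mu_1$, and let $\phi_{ab}$ be a nearest maximally entangled vector. Decompose $\Phi=\phi_0\otimes\psi+\Phi^\perp$ orthogonally. Then
$$\|\Phi-\phi_{ab}\otimes\psi\|^2\lesssim\frac{\mu_1}\gamma\|\psi\|^2+\|\Phi^\perp\|^2\lesssim\frac{\langle\Phi,Q\Phi\rangle}\gamma.$$
For opposite parity, $Q$ annihilates $\mathrm{vec}(I)$. ∎

For $P=ab|a'b'$, let $v_P$ be the unit vector with a two-spin singlet on each pair and bath part $\phi_{ab}\otimes\phi_{a'b'}$. Its component indexed by $P$ is zero. Its other two components are $\pm\frac12\phi_{ab}\otimes\phi_{a'b'}$. Let $\mathcal V$ be the span of the three vectors $v_P$. Note that $v_{12|34}$ is proportional to $I\otimes I\in\mathrm{End}(\mathcal H)^{\otimes2}$.

The next lemma is the central step. It turns a nonzero product across three orthogonal projections into a bound on the distance from $\mathcal V$.

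**Lemma 5.** *Let $e_1+e_2+e_3=I$ be orthogonal projections, let $s$ be a Hermitian contraction, and let $x$ be a coupling. Put $m=e_1se_2xe_3$ and suppose $\delta=\|m\|_2>0$. Let $\mathcal F=\{x_1,\dots,x_n,s,e_1,e_2,e_3\}$. Then every singlet satisfies*
$$\mathrm{dist}(\xi,\mathcal V)\lesssim\frac{\max_{y\in\mathcal F}|y|_\xi}{\gamma\delta^3}.$$

*Proof.* Let $\varepsilon=\max_{y\in\mathcal F}|y|_\xi$, and let $\approx$ denote equality up to a vector of norm $O(\varepsilon)$. Put $m_{12}=e_1se_2$, $m_{23}=e_2xe_3$ and $m_{13}=m$.

Call an operator *admissible* if it is some $y\in\mathcal F$, a piece $e_iye_l+e_lye_i$ of such a $y$, or
$$m+m^\dagger=\{m_{12}+m_{12}^\dagger,\ m_{23}+m_{23}^\dagger\}.$$
By Lemma 2, admissible operators have seminorm $O(\varepsilon)$. Each is a bounded combination of at most six admissible operators that each annihilate some $e_j$.

*Step 1: colors.* Say that a bath has color $i$ when it lies in the range of $e_i$. Apply Eq. (A1) to $e_1,e_2,e_3$. Up to $O(\varepsilon)$, the vector $\xi_P$ is supported on color patterns in which the two pairs of $P$ carry the same multiset of colors. Such a pattern is constant or is a permutation of $(i,i,j,j)$ with $i\neq j$.

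We treat the pairing $12|34$. The other two are obtained by relabeling sites $2,3,4$. For $i\ne j$ define
$$\eta_{ij}=e_i^{(1)}e_i^{(2)}e_j^{(3)}e_j^{(4)}\xi_{13|24}.$$
On this pattern the three components of $\xi$ are $\approx(0,\eta_{ij},-\eta_{ij})$.

Let $\{i,j,l\}=\{1,2,3\}$, and let $y$ be admissible with $ye_j=0$. Start from $(y^{(1)}-y^{(2)}+y^{(3)}-y^{(4)})\xi_{13|24}\approx0$. Project one pair of sites onto color $j$ and the other pair onto the remaining colors. This gives
$$(y^{(1)}-y^{(2)})(\eta_{ij}+\eta_{lj})\approx0,\qquad(y^{(3)}-y^{(4)})(\eta_{ji}+\eta_{jl})\approx0. \tag{A3}$$

*Step 2: gluing.* For $i<l$, take $y=m_{il}+m_{il}^\dagger$ in the first relation and project sites $1,2$ onto colors $i,l$. We obtain
$$m_{il}^{(1)}\eta_{lj}\approx(m_{il}^\dagger)^{(2)}\eta_{ij}.$$
Define
$$\Lambda_1=(m^\dagger)^{(2)},\qquad\Lambda_2=m_{12}^{(1)}(m_{23}^\dagger)^{(2)},\qquad\Lambda_3=m^{(1)}.$$
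Multiply the case $(i,l)=(1,2)$ by $(m_{23}^\dagger)^{(2)}$, and the case $(2,3)$ by $m_{12}^{(1)}$. Together with the case $(1,3)$, this gives
$$\Lambda_i\eta_{ij}\approx\Lambda_l\eta_{lj}\quad\text{for all distinct }i,j,l. \tag{A4}$$

Now set
$$\Phi=\Lambda_3\eta_{31}+\Lambda_3\eta_{32}+\Lambda_1\eta_{13}.$$
The three summands are orthogonal, and $\Phi$ is linear in $\xi$.

Let $y$ be admissible with $ye_j=0$. Then $y^{(3)}$ and $y^{(4)}$ annihilate the summand whose second index is $j$. By Eq. (A4), the other two summands add up to $\approx\Lambda_j(\eta_{ji}+\eta_{jl})$. Equation (A3) therefore gives $(y^{(3)}-y^{(4)})\Phi\approx0$. By linearity this holds for every admissible $y$.

Let $\Lambda'_i$ be the same operators acting on sites $3,4$, and set
$$\Phi'=\Lambda_3'\eta_{13}+\Lambda_3'\eta_{23}+\Lambda_1'\eta_{31}.$$
By symmetry, every admissible $y$ satisfies
$$(y^{(3)}-y^{(4)})\Phi\approx0,\qquad(y^{(1)}-y^{(2)})\Phi'\approx0. \tag{A5}$$
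Comparing colors also gives the exact identity $\Lambda_1'\Phi=\Lambda_1'\Lambda_3\eta_{31}=\Lambda_3\Phi'$.

*Step 3: the glued vectors control $\xi$.* Let $\Phi_P(\xi)$ denote the vector $\Phi$ built for the pairing $P$. We claim that
$$\delta\|\xi\|\lesssim\varepsilon/\sqrt\gamma+\sum_P\|\Phi_P(\xi)\|. \tag{A6}$$
By Lemma 4(a), it suffices to bound $m^{(1)}\xi$. Only patterns in which site 1 has color 3 contribute.

The pattern $(3,3,j,j)$ with $j\ne3$ contributes $O(\|\Lambda_3\eta_{3j}\|+\varepsilon)$, and $\Lambda_3\eta_{3j}$ is a summand of $\Phi_{12|34}$. The other two pairings are handled in the same way.

For the constant pattern, take $y=m+m^\dagger$ in Eq. (A1) and project onto the pattern $(1,3,3,3)$. With patterns written as superscripts,
$$m^{(1)}\xi_P^{3333}\approx\pm(m^\dagger)^{(2)}\xi_P^{1133}\pm(m^\dagger)^{(3)}\xi_P^{1313}\pm(m^\dagger)^{(4)}\xi_P^{1331}.$$
Up to $O(\varepsilon)$ and a sign, each term on the right is either zero or the summand $\Lambda_1\eta_{13}$ for one of the pairings. This proves Eq. (A6), for every singlet.

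*Step 4: subtraction.* Write $\phi=\phi_{12}$ and $\phi'=\phi_{34}$. By Eq. (A5) and Lemma 4(b), there are $\psi,\psi'$ with
$$\Phi=\psi\otimes\phi'+O(\varepsilon/\sqrt\gamma),\qquad\Phi'=\phi\otimes\psi'+O(\varepsilon/\sqrt\gamma).$$
The identity $\Lambda'_1\Phi=\Lambda_3\Phi'$ then gives
$$\psi\otimes\Lambda_1'\phi'=\Lambda_3\phi\otimes\psi'+O(\varepsilon/\sqrt\gamma).$$
Maximal entanglement implies $\|\Lambda_3\phi\|=\|\Lambda_1'\phi'\|=\delta$. Put $z=\langle\Lambda_1'\phi',\psi'\rangle/\delta^2$ and $\varepsilon_1=\varepsilon/(\delta^2\sqrt\gamma)$. Contracting with $\Lambda_1'\phi'$ and substituting back yields
$$\Phi=z\Lambda_3\phi\otimes\phi'+O(\delta\varepsilon_1),\qquad\Phi'=z\phi\otimes\Lambda_1'\phi'+O(\delta\varepsilon_1). \tag{A7}$$
Insert this into Eq. (A5). For admissible $y$,
$$|z|\,\|(y^{(1)}-y^{(2)})\phi\|+|z|\,\|(y^{(3)}-y^{(4)})\phi'\|\lesssim\varepsilon_1. \tag{A8}$$

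Let $v$ be the multiple of $v_{12|34}$ whose $13|24$ component is $z\phi\otimes\phi'$. Equation (A8) has three consequences.

First, $|y|_v\lesssim\varepsilon_1$ for every $y\in\mathcal F$.

Second, taking $y=e_i$ shows that paired sites in $v$ have equal colors up to $O(\varepsilon_1)$. Hence $\Phi_P(v)=O(\varepsilon_1)$ for $P\ne12|34$.

Third, taking $y=m+m^\dagger$ and projecting onto colors $1,3$ shows that $z\Lambda_1\phi=z\Lambda_3\phi+O(\varepsilon_1)$. With Eq. (A7), this gives
$$\Phi_{12|34}(v)=z\Lambda_3\phi\otimes\phi'+O(\varepsilon_1)=\Phi_{12|34}(\xi)+O(\varepsilon_1).$$

Subtract from $\xi$ the three vectors $v$ obtained from the three pairings. The remainder $\zeta$ is a singlet with $\max_{y\in\mathcal F}|y|_\zeta\lesssim\varepsilon_1$ and $\|\Phi_P(\zeta)\|\lesssim\varepsilon_1$ for all $P$. Applying Eq. (A6) to $\zeta$ gives
$$\|\zeta\|\lesssim\frac{\varepsilon_1}{\delta\sqrt\gamma}=\frac\varepsilon{\gamma\delta^3}.\qquad∎$$

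It remains to show that a nonzero defect supplies the three projections.

**Lemma 6.** *Let $h>0$, and let $\xi$ be a unit singlet with $\max_j|x_j|_\xi\le\varepsilon\le1$. Then $\mathrm{dist}(\xi,\mathcal V)\lesssim\varepsilon^{1/4}h^{-19}$.*

*Proof. Step 1: an involution.* Since $\Delta\le4\max_j\|x_j^\circ\|_2$, some coupling $x$ has $\sigma=\|x^\circ\|_2\ge h/4$. Let $\lambda,\lambda'$ be independent uniformly chosen eigenvalues of $x$, counted with multiplicity. Then
$$\int_{-1}^1\|(1_{x>t})^\circ\|_2^2\,dt=\tfrac12\mathbb E|\lambda-\lambda'|\ge\tfrac14\mathbb E(\lambda-\lambda')^2=\sigma^2/2.$$
The integrand is at most $1/4$, so it is at least $\sigma^2/8$ on a set of measure at least $\sigma^2$. By Lemma 3, some $t$ in this set has $|1_{x>t}|_\xi^2\le3\varepsilon/\sigma^2$. The involution $s=2\cdot1_{x>t}-I$ satisfies
$$\|s^\circ\|_2\gtrsim h,\qquad|s|_\xi\lesssim\sqrt\varepsilon/h.$$

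*Step 2: an operator that anticommutes with $s$ and has a non-scalar square.* Write $x_j=y_j+o_j$, where $y_j=(x_j+sx_js)/2$ commutes with $s$ and $o_j$ anticommutes with $s$. Since $[x_j,s]=2o_js$, the definition of $\gamma$ gives one of the $o_j$, call it $o$, with
$$r=\tau(o^2)\ge\gamma\|s^\circ\|_2^2/4\gtrsim h^3.$$

Let $\mathcal L$ consist of all $o_j$, $\{y_j,o\}$ and $\{sy_j,o\}$. These operators anticommute with $s$ and have norm at most 2. By Lemma 2, they have seminorm $O(\sqrt\varepsilon/h)$. Put
$$\kappa=\max_{b,b'\in\mathcal L}\|\{b,b'\}^\circ\|_2.$$
We show that $\Delta\lesssim\kappa/r$. All errors in this step are measured in $\|\cdot\|_2$.

We have $o^2=rI+O(\kappa)$, and therefore
$$\{\{y_j,o\},o\}=2(ry_j+oy_jo)+O(\kappa),$$
$$\{\{sy_j,o\},o\}=2s(ry_j-oy_jo)+O(\kappa).$$
Both left-hand sides are within $\kappa$ of scalars. Multiply the second equation by $s$ and add it to the first. It follows that $y_j$ is within $O(\kappa/r)$ of its orthogonal projection $\alpha_jI+\beta_js$ onto $\mathrm{span}\{I,s\}$. This projection is a conditional expectation, so $|\beta_j|\le1$.

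Next, $\tau(so^2)=0$ implies $|\tau(s)|\lesssim\kappa/r$. Consequently
$$x_j^\circ=\beta_js+o_j+O(\kappa/r).$$
The operators $x_j^\circ$ and $\beta_js+o_j$ have norm at most 2, so
$$\{x_i^\circ,x_j^\circ\}=2\beta_i\beta_jI+\{o_i,o_j\}+O(\kappa/r).$$
This proves $\Delta\lesssim\kappa/r$, and hence $\kappa\gtrsim h^4$.

By polarization, some $a=(b\pm b')/4$ with $b,b'\in\mathcal L$ satisfies
$$sas=-a,\qquad\|a\|\le1,\qquad\sigma'=\|(a^2)^\circ\|_2\gtrsim h^4,\qquad|a|_\xi\lesssim\sqrt\varepsilon/h.$$

*Step 3: three projections.* For $t\in(0,1)$ put
$$e_1=1_{a>t},\qquad e_2=1_{a<-t},\qquad e_3=I-e_1-e_2.$$
Then $se_2s=e_1$. For $\lambda,\lambda'\in[-1,1]$ we have $\big||\lambda|-|\lambda'|\big|\ge(\lambda^2-\lambda'^2)^2/2$. As in Step 1, this gives $\int_0^1\|e_3^\circ\|_2^2\,dt\ge\sigma'^2/2$. Applying Lemma 3 to $a$ and $-a$, we find a threshold with
$$\|e_3^\circ\|_2^2\gtrsim h^8,\qquad\max_i|e_i|_\xi\lesssim\varepsilon^{1/4}h^{-9/2}.$$

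By the definition of $\gamma$, some coupling $x$ satisfies
$$2\|e_1xe_3\|_2^2+2\|e_2xe_3\|_2^2=\|[x,e_3]\|_2^2\gtrsim h^9.$$
After exchanging $e_1$ and $e_2$ if necessary,
$$\delta=\|e_1se_2xe_3\|_2=\|e_2xe_3\|_2\gtrsim h^{9/2}.$$
Lemma 5 now gives
$$\mathrm{dist}(\xi,\mathcal V)\lesssim\varepsilon^{1/4}h^{-9/2}\cdot h^{-1}\cdot h^{-27/2}=\varepsilon^{1/4}h^{-19}.\qquad∎$$

## Appendix B: Proof of Theorem 1

For $\xi\in\mathrm{End}(\mathcal H)^{\otimes2}$, let $\|\xi\|$ be its Euclidean norm. Let $\|\xi\|_*$ be the sum of its Schmidt coefficients across the two copies of $\mathrm{End}(\mathcal H)$. A second-moment operator is an average of product unitaries across this cut, so it increases neither norm. It also preserves the subspace $\mathcal T$ in which both factors are traceless.

**One window.** Let $T$ be the second-moment operator of a window with $h>0$, or its adjoint. We claim that, if $c$ is small enough, every $\xi\in\mathcal T$ satisfies
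$$\|T\xi\|^2\le(1-2ch^{153})\|\xi\|^2\qquad\text{or}\qquad\|\xi\|\le3\|\xi\|_*/d. \tag{B1}$$

Fixed unitaries at the ends of the window preserve both norms and can be discarded. Averaging over one angle is the orthogonal projection onto the kernel of the action of its generator. Hence $T$ is a product of $3k$ projections, one for each rotation, with generators given by Eq. (3).

Let $\|\xi\|=1$, and suppose that $\lambda=1-\|T\xi\|^2<2ch^{153}$. The squared lengths of the $3k$ projection steps sum to $\lambda$. Every intermediate vector is therefore within $\sqrt{3k\lambda}$ of $\xi$. It follows that each generator $\tilde X_\ell,\tilde Y_\ell$ maps $\xi$ to a vector of norm $O(\sqrt{k\lambda})$.

For $\ell=1$ this controls $J_1(I)\xi$ and $J_2(I)\xi$, and their commutator controls $J_3(I)\xi$. On the complement of the singlets, $\sum_qJ_q(I)^2\ge8$. Thus $\xi$ is within $O(\sqrt{k\lambda})$ of its average $\xi_0$ over the probe group $SU(2)$. We have $\xi_0\in\mathcal T$, $\|\xi_0\|_*\le\|\xi\|_*$ and, for small $c$, $\|\xi_0\|\ge0.9$.

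Conjugations by probe Paulis fix $\xi_0$. Signed averages of these conjugations isolate each term $\sigma_q\otimes x_j$ of a generator. Hence the unit singlet $\hat\xi=\xi_0/\|\xi_0\|$ satisfies
$$\max_j|x_j|_{\hat\xi}\lesssim\sqrt{k\lambda}\lesssim\sqrt c\,h^{76}.$$
For small $c$, Lemma 6 gives $\mathrm{dist}(\hat\xi,\mathcal V)\le1/2$.

Each $v_P$ is a product vector across the cut $P$. Across either of the other two cuts, all its Schmidt coefficients equal $1/d$. Distinct $v_P$ therefore have overlap at most $1/d\le1/4$, and their Gram matrix is at least $I/2$.

The projection of $\hat\xi$ onto $\mathcal V$ is thus $\sum_Pz_Pv_P$ with $\sum_P|z_P|^2\le2$. Since $\hat\xi\in\mathcal T$ is orthogonal to $v_{12|34}$,
$$\tfrac34\le\sum_{P\ne12|34}|z_P|\,|\langle v_P,\hat\xi\rangle|\le2\|\hat\xi\|_*/d.$$
Therefore $\|\xi\|_*\ge0.9\cdot3d/8\ge d/3$, which proves Eq. (B1).

**Iteration.** Take $c\le1/2$, so that each rate $2ch_i^{153}$ is at most 1. The rates sum to $2R$. Cut the circuit at a window boundary so that each part has total rate at least $R-1/2$. By Eq. (B1), the moment operator of either part, or its adjoint, maps $\xi\in\mathcal T$ to a vector of norm at most
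$$\max\{3/d,\ e^{-(R-1/2)/2}\}\,\|\xi\|_*.$$

Let $T_1,T_2$ be the moment operators of the two parts, and let $\rho_0=\rho-I/d$. Then
$$\mathbb Ef^2=\langle T_2^\dagger(O\otimes O),\,T_1(\rho_0\otimes\rho_0)\rangle\le\mathrm{Tr}[O^2]\,\mathrm{Tr}[\rho_0^2]\,\max\{9/d^2,\ e^{1/2-R}\}.$$
Since $\mathrm{Tr}[O^2]\le d\|O\|^2$ and $\mathrm{Tr}[\rho_0^2]\le1$, Eq. (5) follows.

For derivatives, use the shift rule in Eq. (1). Shifting a probe angle preserves the distribution of the circuit. Shifting a bath angle changes at most one window and lowers $R$ by at most $1/2$. Since $e<3$, both shifted circuits satisfy Eq. (5) with the original $R$. This gives the factor four. ∎

## Appendix C: Proof of Theorem 2

Treat the whole circuit as one window. Since $G_L$ commutes with $Z_1$,
$$f=\mathrm{Tr}[\rho'Z(\boldsymbol\theta)],\qquad\rho'=F_1\rho F_1^\dagger,\qquad Z(\boldsymbol\theta)=g_1^\dagger\cdots g_L^\dagger Z_1g_L\cdots g_1.$$
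Averaging over $u_L$ gives $\mathbb Ef=0$, so the gradient bound follows from Eq. (1). The quantity $\mathbb Ef^2$ is convex in $\rho'$. It therefore suffices to find a mixed $\rho'$ with the required value.

**Zero defect.** There are $r\le2N-1$ Majorana operators, because their algebra acts on a space of dimension $2^{N-1}$. The operators
$$\sigma_q\otimes I,\qquad\sigma_q\otimes\chi_j,\qquad I\otimes i\chi_j\chi_l\quad(j<l) \tag{C1}$$
are orthonormal traceless involutions. Their real span $\mathfrak s$ is closed under $i[\cdot,\cdot]$ and contains $Z_1$ and all generators. Its dimension is
$$(r+2)(r+3)/2\le(N+1)(2N+1).$$
Thus $Z(\boldsymbol\theta)$ is a unit vector in $\mathfrak s$, and some operator $B$ in Eq. (C1) has $\mathbb E\,\tau(BZ(\boldsymbol\theta))^2\ge1/\dim\mathfrak s$. Take $\rho'=(I+B)/d$.

**Small defect.** Write $\Delta=\Delta(L)$. Consider a real vector space with basis $b_1,b_2,b_3,z_1,\dots,z_n$ and the positive semidefinite form
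$$(b_q,b_{q'})=\delta_{qq'},\qquad(b_q,z_j)=0,\qquad(z_i,z_j)=\tau(x_i^\circ x_j^\circ).$$
Let $|y|_1$ be the sum of the absolute coordinates of $y$. Add an auxiliary qubit and define a linear map by
$$\Gamma(b_q)=X\otimes\sigma_q\otimes I,\qquad\Gamma(z_j)=Y\otimes I\otimes x_j^\circ.$$
For a basis vector $v$ we have $\|\Gamma(v)\|\le2$, $(v,v)\le1$ and
$$\|\{\Gamma(v),\Gamma(y)\}-2(v,y)I\|_2\le\Delta|y|_1.$$

Lift each generator in Eq. (3) by the substitutions
$$\sigma_q\otimes I\mapsto I\otimes\sigma_q\otimes I,\qquad\sigma_q\otimes x_j^\circ\mapsto Z\otimes\sigma_q\otimes x_j^\circ.$$
A lifted generator $H$ is a combination, with coefficients of size at most 1, of at most four terms $-i\Gamma(v)\Gamma(v')$ with $v,v'$ basis vectors. The lifted circuit $\hat V$ restricts to $g_L\cdots g_1$ when the auxiliary qubit is $|0\rangle$.

Use the identity
$$[\Gamma(v)\Gamma(v'),\Gamma(y)]=\Gamma(v)\{\Gamma(v'),\Gamma(y)\}-\{\Gamma(v),\Gamma(y)\}\Gamma(v').$$
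It gives
$$\|i[H,\Gamma(y)]-\Gamma(\Omega y)\|_2\lesssim\Delta|y|_1,$$
where $\Omega$ is the corresponding combination of the maps $y\mapsto2(v',y)v-2(v,y)v'$. These maps satisfy
$$(\Omega y,y)=0,\qquad|\Omega y|_1\lesssim(y,y)^{1/2}.$$
Along the flow $\dot y=\Omega y$, the form $(y,y)$ is therefore conserved and $|y|_1$ grows at most linearly.

The total rotation angle is $O(L)$. Starting the flow at $b_q$ and applying Duhamel's formula, we obtain vectors $y_q$ with
$$|y_q|_1\lesssim L,\qquad\|\hat V^\dagger\Gamma(b_q)\hat V-\Gamma(y_q)\|_2\lesssim\Delta L^2.$$
The lift of $Z_1$ is $-i\Gamma(b_1)\Gamma(b_2)$. Since $\|\Gamma(y_1)\|\lesssim L$, its evolution is within $O(\Delta L^3)$ of $-i\Gamma(y_1)\Gamma(y_2)$ in 2-norm.

Take Hermitian parts and restrict to the auxiliary state $|0\rangle$. Then $Z(\boldsymbol\theta)$ is within $O(\Delta L^3)$ of a combination of the operators
$$\sigma_q\otimes I,\qquad\sigma_q\otimes x_j^\circ,\qquad I\otimes\tfrac i2[x_j,x_l],$$
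with total absolute coefficient $O(L^2)$. There are $O(L^2)$ such operators. They are traceless, independent of $\boldsymbol\theta$, and of norm at most 2.

For small $c_0$, the combination has inner product at least $1/2$ with $Z(\boldsymbol\theta)$. For every $\boldsymbol\theta$, some listed operator $B$ therefore has $|\tau(BZ(\boldsymbol\theta))|\gtrsim L^{-2}$. Summing the squares over the list and averaging, we find one fixed $B$ with $\mathbb E\,\tau(BZ(\boldsymbol\theta))^2\gtrsim L^{-6}$. Take $\rho'=(I+B/2)/d$. ∎

## Appendix D: Proof of Corollary 2

Choose a multiple $k$ of the period so that the couplings of the first $k$ blocks span all couplings. Since $w_1=I$, the generators of these blocks generate the same Lie algebra $\mathfrak g$ as all the operators $\sigma_q\otimes x_j$.

The generators of each later window are obtained by conjugation with a power of $G_{k+1}$. This conjugation maps $\mathfrak g$ into itself, and hence onto itself. Every full window therefore contracts the complement of the $\mathfrak g$-invariant vectors by the same factor, which is less than 1. So $\mathbb Ef^2$ converges to its Haar average over the compact group generated by $\mathfrak g$.

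This group and $Z_1$ preserve each $\mathbb C^2\otimes\mathcal B_j$. Hence $f=\sum_jp_jf_j$, where $f_j$ is the loss of the normalized block of the input and $|f_j|\le1$.

On a non-fermionic $\mathcal B_j$, the first window has $h>0$. Repeat this window on $\mathbb C^2\otimes\mathcal B_j$, using the fixed gates $I\oplus w_\ell w_{\ell-1}^\dagger$ with indices taken modulo $k$. The resulting circuit has the same limiting average. Theorem 1 gives $\mathbb Ef_j^2\le9/(2\dim\mathcal B_j)$ in the limit. The triangle inequality proves the first claim.

If the defect always vanishes, then $\mathfrak g\subseteq\mathfrak s$. The operator $Z_1$ is proportional to $[\tilde X_1,\tilde Y_1]$, so it lies in the sum of the simple ideals $\mathfrak g_i$ of $\mathfrak g$. Let $Z^{[i]}$ and $\rho^{[i]}$ be the orthogonal projections of $Z_1$ and $\rho'$ onto $\mathfrak g_i$. Schur orthogonality gives the formula of Refs. [7, 8], and Cauchy–Schwarz then yields
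$$\lim_{L\to\infty}\mathbb Ef^2=\sum_i\frac{\|Z^{[i]}\|_{\rm HS}^2\|\rho^{[i]}\|_{\rm HS}^2}{\dim\mathfrak g_i}\ge\frac{(\sum_i\mathrm{Tr}[Z^{[i]}\rho^{[i]}])^2}{\sum_i\dim\mathfrak g_i}\ge\frac{(\mathrm{Tr}[Z_1\rho])^2}{\dim\mathfrak s}.\qquad∎$$

## Appendix E: Proof of Corollary 3

**Parts 1 and 2.** Use the bath Majorana operators $X_2\cdots X_{j-1}Z_j$ and $X_2\cdots X_{j-1}Y_j$ for $2\le j\le N$. When all fields vanish, every factor in Eq. (7) is generated by an operator from Eq. (C1). Then $\tilde X_\ell\in\mathfrak s$ for all $\ell$, and Eq. (3) gives $\Delta(L)=0$.

Turning on the fields changes $w_\ell$ by at most $2\ell\sum_j|\varphi_j|$ in operator norm. Hence $\Delta(L)\lesssim L\sum_j|\varphi_j|$, which proves part 2.

**Part 3: the mixing rate.** We use windows of length $k=2N$. Here $B=AZ_2$, and $A$ consists of a diagonal unitary followed by the kicks $e^{i\pi X_j/4}$.

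The first probe average leaves only operators $I\otimes M$. Each later block then acts as
$$M\mapsto\tfrac12A(M+Z_2MZ_2)A^\dagger.$$
We show that $2N-2$ steps annihilate every traceless $M$. This kind of exact relaxation is familiar for dual-unitary circuits [14].

Track the leftmost non-identity letter of each Pauli string.

- A letter $X$ or $Y$ at site 2 is annihilated.
- A letter $X$ or $Y$ at site $j>2$ creates $Z_{j-1}$, which the kick turns into $Y_{j-1}$. Such a string is annihilated within $j-1$ steps.
- A letter $Z$ at site $j$ either becomes $Y_j$, or is canceled so that the left edge moves to $j+1$. The second case is impossible at $j=N$. Such a string is annihilated within $2N-j$ steps.

Lemma 1 with $\lambda=0$ now gives $\gamma\ge1/(8N^2)$.

**Part 3: the defect.** Put $U_t=A^{-t}Z_2A^t$. Then $w_2=U_0$ and $w_4=U_2U_1U_0$. Direct conjugation gives
$$U_1=(\cos2\varphi_2\,Y_2-\sin2\varphi_2\,X_2)Z_3.$$
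So $U_1$ anticommutes with $U_0$, and therefore $U_2$ anticommutes with $U_1$.

Conjugating once more gives $U_2=U^++U^-$, where $U^+$ commutes with $Z_2$. The operator $U^-$ is $\sin2\varphi_2$ times a conjugate of $X_2Y_3$ by a diagonal unitary, so it anticommutes with both $Z_2$ and $Z_3$. Both $U^\pm$ anticommute with $U_1$. It follows that
$$\mathrm{Im}\,w_4=-iU^-U_1U_0.$$
This operator commutes with $Z_2$, anticommutes with $Z_3$, and has 2-norm $|\sin2\varphi_2|$. Both it and its anticommutator with $\mathrm{Re}\,w_2=Z_2$ are therefore traceless, and $\Delta\ge2|\sin2\varphi_2|$.

Every window thus has $h\ge\min\{1/(8N^2),\,2|\sin2\varphi_2|\}$, and Theorem 1 proves part 3. ∎
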